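# Sample Allocation in Multivariate Surveys with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel's expression for the least-cost stratified allocation under several variance constraints requires the true stratum variances. This paper determines the order of the extra cost of not knowing them. The numbers of strata and variables are fixed, sampling within strata is independent, and only upper and positive lower bounds on the variances and a bound on the fourth moments are known. A two-wave design is given whose estimates are exactly unbiased and satisfy every variance constraint. If the optimum cost is of order $T$, the expected excess cost near a given set of variances is at most of order $1$, $\sqrt{T/\log T}$ or $\sqrt T$, according to a linear dependence condition on the binding constraints. When every stratum contributes to every estimate, the first case holds for almost all variances. In that setting none of the three orders can be improved uniformly over any neighborhood, even by fully sequential designs for normal populations.

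KEY WORDS: Multiple objective sample allocation; Adaptive sampling; Pilot surveys; Shadow prices.

## 1. INTRODUCTION

Optimum allocation has depended on unknown stratum variances ever since Neyman (1934) introduced it. For surveys with several objectives, Kokan and Khan (1967), Chromy (1987) and others treated the allocation as a convex program. Bethel (1989) expressed its solution, its cost and its shadow prices in terms of Lagrangian multipliers. These formulas are exact when the variances are known. When estimates are substituted, neither the precision nor the cost is guaranteed, and Bethel expected such errors to outweigh those due to rounding.

Work on unknown variances, which goes back to Sukhatme (1935) and Stein (1945), has followed two main lines. The first concerns a single objective. For one normal mean, the expected cost of not knowing the variance can be kept bounded (Simons 1968; Hall 1981). Two waves suffice for this if a lower bound on the variance is known (Mukhopadhyay and Duggan 1997). Étoré and Jourdain (2010) and Carpentier, Munos and Antos (2015) study adaptive Neyman allocation.

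The second line concerns several separate means estimated from $T$ observations in all. Antos, Grover and Szepesvári (2010) and Carpentier *et al.* (2011) bring the largest mean squared error within $T^{-3/2}$ of its optimum, up to logarithms. This corresponds to an excess of about $\sqrt T$ observations. Aznag, Cummings and Elmachtoub (2023) show that this order is necessary when the maximum is taken before the expectation. For the general multivariate problem, estimated variances have been treated by stochastic programming (Díaz-García and Ramos-Quiroga 2011), but the cost of guaranteeing the constraints does not appear to have been determined.

In this paper the assumption of known variances will be removed from Bethel's result and replaced by known bounds on second and fourth moments. Two results follow. The first is that one two-wave design satisfies all the constraints, with an expected excess cost of order at most $1$, $\sqrt{T/\log T}$ or $\sqrt T$, depending on the binding constraints. The second is that, when every stratum contributes to every estimate, each of these orders is locally minimax among all sequential designs. The middle order is not attained by substituting estimates into Bethel's formula. A fixed-budget version of the design also lowers the $T^{-3/2}$ bound for the largest mean squared error of separate means to $T^{-2}$, under the same moment bounds.

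Several tools are borrowed. The stability arguments of Section 3 follow ideas from parametric programming (Hager 1979; Robinson 1982; Ralph and Dempe 1995; Bonnans and Shapiro 2000). The use of polynomial approximation to estimate nonsmooth functionals comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Hirano and Porter (2012) show that such functionals cannot be estimated without bias. The product estimator of Section 4 is the Poisson estimator of Wagner (1987) and Beskos *et al.* (2006), and the exchange of half-samples in Section 5 is in the manner of Schick (1986).

## 2. THE ALLOCATION MODEL

There are $I$ strata and $J$ variables. Observations from stratum $i$ are independent copies of a vector $(y_{i1},\dots,y_{iJ})$, whose components may be dependent and have means $\mu_{ij}$ and variances $S_{ij}^2$. Each observation costs $c_i>0$, and the strata are independent. Thus, as in Bethel's model, there are no finite population corrections.

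The quantities to be estimated are $\bar Y_j=\sum_i W_{ij}\mu_{ij}$. The weights $W_{ij}\ge0$ are known, and every row and column has a positive entry. Bethel's case is $W_{ij}=W_i>0$, while zero weights allow for domain estimates. The estimates $\hat y_j$ must satisfy

$$E(\hat y_j-\bar Y_j)^2\le v_j^2/T,\qquad 1\le j\le J, \tag{1}$$

where the $v_j>0$ are fixed and $T\ge2$ sets the size of the survey. For a known $M>1$, let $\mathcal P$ be the class of populations for which

$$1/M\le S_{ij}^2\le M,\qquad E(y_{ij}-\mu_{ij})^4\le 3M^2 \tag{2}$$

whenever $W_{ij}>0$.

Let $A$ be the matrix with entries $a_{ij}=W_{ij}^2S_{ij}^2/v_j^2$ and columns $a_j$. We regard $A$ as a point of $\mathbb R^d$, where $d$ is the number of positive weights, and write $\Omega$ for the box of matrices allowed by (2). The Euclidean norm is denoted by $|\cdot|$.

If $A$ were known, one would take $T/x_i$ units from stratum $i$, where $x=x(A)$ is the unique solution of

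$$\text{minimize } g(x)=\sum_i c_i/x_i\quad\text{subject to } a_j'x\le1\ \ (1\le j\le J),\quad x>0. \tag{3}$$

The cost would be $TG(A)$, where $G(A)=g(x(A))$. By the Kuhn-Tucker theorem, a feasible $x$ is optimal if and only if there are $\lambda_j\ge0$ with

$$\sum_j\lambda_ja_j=p,\qquad \lambda_j(a_j'x-1)=0,\qquad\text{where } p_i=c_i/x_i^2. \tag{4}$$

Let $\Lambda(A)$ be the set of these multiplier vectors. Multiplying (4) by $x$ gives $\sum_j\lambda_j=G(A)$. Bethel's formula is (4) solved for $x$, with normalized multipliers $\lambda_j/G(A)$.

A *design* is any rule which, given the data so far and independent random numbers, either chooses the stratum to observe next or stops and reports estimates. If it takes $N_i$ observations from stratum $i$, its *excess cost* at a population $P$ is

$$R_T(P)=E\sum_i c_iN_i-TG(A). \tag{5}$$

Constraint $j$ is *binding* if $a_j'x(A)=1$. A set $B$ of binding constraints will be called *supporting* if some $\lambda\in\Lambda(A)$ vanishes outside $B$. Every $A$ is of exactly one of the following types.

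- Type 1: the binding columns are linearly independent.
- Type 2: the binding columns are dependent, but every supporting set with at most $I$ members has independent columns.
- Type 3: some supporting set with at most $I$ members has dependent columns.

For types 1, 2 and 3 respectively, define

$$\rho_T(A)=1,\qquad \rho_T(A)=\sqrt{T/\log T},\qquad \rho_T(A)=\sqrt T. \tag{6}$$

**Theorem 1.** *For each $T\ge2$ there is a two-wave design, depending only on $T$, $M$, the costs, the weights and the $v_j$, with the following properties.*

*(a) For every $P\in\mathcal P$, the estimates are unbiased and satisfy (1).*

*(b) Every $A_0\in\Omega$ has a neighborhood $U$ and a constant $C$, both independent of $T$, such that $R_T(P)\le C\rho_T(A_0)$ for all $P\in\mathcal P$ with $A\in U$.*

**Theorem 2.** *Suppose all $W_{ij}>0$, and let $U$ be any neighborhood of a positive matrix $A_0$. Consider the normal populations with independent variables, arbitrary means and $A\in U$. There are positive constants $C$ and $T_0$ such that, for $T\ge T_0$, any design satisfying (1) at all these populations has $R_T(P)\ge\rho_T(A_0)/C$ at one of them.*

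When $U\subset\Omega$, the populations of Theorem 2 belong to $\mathcal P$. Hence, for positive weights, the two bounds match at every interior point of $\Omega$.

In the proofs, $C$ denotes a positive constant whose value may change. It never depends on $T$, on the sample sizes, or on the population within the class under discussion.

## 3. SENSITIVITY OF THE OPTIMUM TO THE STRATUM VARIANCES

Let $x=x(A)$ and $\lambda\in\Lambda(A)$. For any $\xi>0$, it follows from (4) that

$$g(\xi)-G(A)+\sum_j\lambda_j(a_j'\xi-1)=g(\xi)-2G(A)+p'\xi=\sum_i\frac{c_i(\xi_i-x_i)^2}{\xi_ix_i^2}. \tag{7}$$

Denote this nonnegative quantity by $Q(\xi,x)$. Taking $\xi=\tilde x=x(\tilde A)$ for a second matrix $\tilde A$, and using $\tilde a_j'\tilde x\le1$, gives

$$0\le Q(\tilde x,x)\le G(\tilde A)-G(A)+\sum_j\lambda_j(a_j-\tilde a_j)'\tilde x. \tag{8}$$

On a compact subset of $(0,\infty)^d$, the cost $G$ and hence the multipliers are bounded, and $c_i/G(A)\le x_i\le1/\max_ja_{ij}$. Applying (8) in both directions therefore shows that, on such a set,

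$$|G(\tilde A)-G(A)|+|x(\tilde A)-x(A)|^2\le C|\tilde A-A|. \tag{9}$$

**Stability at types 1 and 2.** We show that $x(\cdot)$ is Lipschitz near any $A_0$ of type 1 or 2.

By Carathéodory's theorem, each $A$ has a multiplier $\lambda$ whose support $B$ has at most $I$ members. Consider a sequence of such pairs with $A\to A_0$ and $B$ fixed. By (9), the constraints in $B$ are binding at $A_0$, and every limit point of $\lambda$ lies in $\Lambda(A_0)$. Hence, for $A$ close enough to $A_0$, the set $B$ is supporting for $A_0$. Its columns in $A_0$ are then independent, and $\lambda$ is close to the unique $\lambda^B\in\Lambda(A_0)$ which vanishes outside $B$.

Now $\lambda$ solves

$$\sum_i a_{ij}\Big(c_i\Big/\sum_{k\in B}\lambda_ka_{ik}\Big)^{1/2}=1,\qquad j\in B.$$

At $(A_0,\lambda^B)$ the Jacobian in $\lambda$ has entries $-\sum_i a_{ij}a_{ik}x_i^3/(2c_i)$, and so is negative definite. By the implicit function theorem, on a ball about $A_0$ the value $x(A)$ always equals one of finitely many smooth functions $x^B(A)$. Let $L$ be a common Lipschitz constant for these.

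Since $x(\cdot)$ is continuous, the only branches used sufficiently near a given point are those which agree with $x(\cdot)$ at that point. Thus $x(\cdot)$ has pointwise Lipschitz constant at most $L$ throughout the ball, and is Lipschitz there.

If $A_0$ is of type 1, the multiplier is also unique and Lipschitz near $A_0$. Indeed, no new constraints become binding, and the columns which were binding at $A_0$ remain independent. The multiplier is then obtained from (4) by applying a smooth left inverse to $p$.

**A kink in the cost at types 2 and 3.** For the rest of this section let all weights be positive. Suppose that $A_0$, with columns $a_j^0$ and optimum $x$, has a supporting set $B$ with dependent columns. At type 2, take all the binding constraints. At type 3, take $|B|\le I$.

Let $\lambda^0\in\Lambda(A_0)$ and $\beta\ne0$ vanish outside $B$, with $\sum_j\beta_ja_j^0=0$. Multiplying by $x$ shows that $\sum_j\beta_j=0$. Choose $\lambda$ close to $\lambda^0$, with the same sum, positive on $B$ and zero elsewhere. Form a matrix $A$ by adding the vector

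$$\sum_j(\lambda_j^0-\lambda_j)a_j^0\big/G(A_0),$$

which is orthogonal to $x$, to each column in $B$, and by shrinking the other columns slightly. Then $A$ can be taken arbitrarily close to $A_0$, its binding set is exactly $B$, and

$$x(A)=x,\qquad\lambda\in\Lambda(A),\qquad\sum_j\beta_ja_j=0. \tag{10}$$

After scaling $\beta$ down, $\lambda+\beta\in\Lambda(A)$ also.

Choose $k$ with $\beta_k\ne0$, and let $A(s)$ be $A$ with column $k$ divided by $1+s$. By linear programming duality,

$$\min\{-p'u:\ a_j'u\le s\delta_{jk},\ j\in B\}=\max\{-s\tilde\lambda_k:\ \tilde\lambda\in\Lambda(A)\},$$

where $\delta_{jk}$ is the Kronecker symbol. By convexity of $g$, this value is a lower bound for $G(A(s))-G(A)$. It is also an upper bound to within $O(s^2)$: if $u_\pm$ are minimizers for $s=\pm1$, then $x+|s|u_\pm$ is feasible for $A(s)$ when $s$ is small and of the corresponding sign. Since $\tilde\lambda_k$ is not constant on $\Lambda(A)$,

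$$G(A(s))=G(A)+b_1s+b_2|s|+O(s^2),\qquad b_2>0. \tag{11}$$

Thus the shadow price of constraint $k$ has different values from the left and from the right.

**Instability at type 3.** When $|B|\le I$, the columns in $B$ have rank less than $I$, so some $z\ne0$ is orthogonal to all of them. We construct matrices $A_t$ and $\tilde A_t$, both tending to $A$ as $t\to0$, such that

$$x(A_t)=x,\qquad x(\tilde A_t)=x+tz,\qquad|\tilde A_t-A_t|=O(t^2). \tag{12}$$

The columns outside $B$ are left unchanged, and their constraints remain slack for small $t$.

Put $q_i=-2c_iz_i/x_i^3$. Since $p'z=0$ by (4), we have $q'x=0$. The vectors $\lambda$ and $\beta$ are independent, because only the second has sum zero. Hence there are numbers $e_j$ with $\sum_j\lambda_je_j=0$ and $\sum_j\beta_je_j=1$. Give $A_t$ the columns $a_j+te_jq$, $j\in B$. Then $x$ and $\lambda$ still satisfy (4).

Next let $\tilde x=x+tz$ and $\tilde p_i=c_i/\tilde x_i^2$. For $j\in B$,

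$$(a_j+te_jq)'\tilde x=1+O(t^2),\qquad g(\tilde x)=G(A)+O(t^2),\qquad\tilde p=p+tq+O(t^2).$$

Define

$$f_j=\frac{a_j+te_jq}{(a_j+te_jq)'\tilde x},\qquad\tilde\lambda=\frac{g(\tilde x)}{G(A)}(\lambda+\beta),\qquad u=\frac{\tilde p-\sum_{j\in B}\tilde\lambda_jf_j}{g(\tilde x)}.$$

Because $\sum_j(\lambda_j+\beta_j)(a_j+te_jq)=p+tq$, we have $u=O(t^2)$. Because $\sum_j\tilde\lambda_j=g(\tilde x)=\tilde p'\tilde x$, we have $u'\tilde x=0$. Give $\tilde A_t$ the columns $f_j+u$, $j\in B$. These are binding at $\tilde x$, and $\sum_{j\in B}\tilde\lambda_j(f_j+u)=\tilde p$. This proves (12).

## 4. ESTIMATING THE OPTIMUM ALLOCATION

Two observations from each stratum give a vector $Z\in\mathbb R^d$ with entries $W_{ij}^2(y_{ij}^{(1)}-y_{ij}^{(2)})^2/(2v_j^2)$. Throughout $\mathcal P$ we have $EZ=A$ and $E|Z|^2\le C$. Let $Z_1,\dots,Z_n$ be independent copies, $n\ge2$, with mean $\bar Z$.

Let $\Omega^+$ be the box defined like $\Omega$ with $2M$ in place of $M$. Choose constants with $0<x_-\le x_i(A)\le x_+$ on $\Omega^+$, and put $X=[x_-/2,\,2x_+]^I$. An estimator $\hat x$ with values in $X$ will be called *$\epsilon$-accurate* at $P$ if

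$$E\,a_j'\hat x\le1+\epsilon\ \ (1\le j\le J),\qquad E\,g(\hat x)\le G(A)+\epsilon,\qquad E|\hat x-x(A)|^2\le\epsilon. \tag{13}$$

We first show that each $A_0\in\Omega$ has an estimator which is $C\rho_n(A_0)/n$-accurate at all $P\in\mathcal P$ with $A$ in a fixed ball about $A_0$. It is enough to consider large $n$.

**Type 3.** Let $\hat A$ be the projection of $\bar Z$ on $\Omega^+$, and let $\hat x=x(\hat A)$. Then $E|\hat A-A|^2\le C/n$ and

$$a_j'\hat x\le1+(a_j-\hat a_j)'\hat x. \tag{14}$$

By (9) and (14), $\hat x$ is $Cn^{-1/2}$-accurate. This holds at every $P\in\mathcal P$, whatever the type.

**Type 1.** Let $V\subset\Omega^+$ be a closed ball about $A_0$ on which the optimum and the multiplier are Lipschitz. Let $\hat A$ now be the projection of $\bar Z$ on $V$, and let $\hat x=x(\hat A)$. For $A$ in the concentric ball of half the radius,

$$|E\hat A-A|\le E\big[|\bar Z-A|\,1\{\bar Z\notin V\}\big]\le CE|\bar Z-A|^2\le C/n.$$

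From (14), and from (8) applied to the pair $(\hat A,A)$,

$$a_j'\hat x\le1+(a_j-\hat a_j)'x(A)+C|\hat A-A|^2,$$

$$G(\hat A)\le G(A)+\sum_j\lambda_j(A)(\hat a_j-a_j)'x(A)+C|\hat A-A|^2.$$

Also $|\hat x-x(A)|\le C|\hat A-A|$. Taking expectations gives (13) with $\epsilon=C/n$.

**Type 2.** Here the allocation is first smoothed, and the smoothed allocation is then estimated without bias. Fix a stratum $i$. The function $x_i(\cdot)$ is Lipschitz on a small ball about $A_0$, and extends from it to a Lipschitz function on $\mathbb R^d$ with period $2\pi$ in each variable. Convolution with a product of Jackson kernels gives a real trigonometric polynomial

$$F(A)=\sum_\omega b_\omega e^{\iota\omega'A},\qquad\iota=\sqrt{-1},$$

of degree at most $\sigma$ in each variable. It lies within $C/\sigma$ of $x_i(\cdot)$ on the ball, and its first partial derivatives are bounded by $C$. Bernstein's inequality states that one differentiation of such a polynomial multiplies its maximum modulus by at most $\sigma$. (For both facts see DeVore and Lorentz 1993.) Hence all partial derivatives of $F$ of order $r\ge1$ are bounded by $C\sigma^{r-1}$, with $C$ independent of $r$.

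Let $H$ be an independent Poisson variable with mean $\nu=n/2$. Suppose for the moment that the sequence $Z_1,Z_2,\dots$ is infinite, and set

$$\hat F=\sum_\omega b_\omega\prod_{k=1}^H\Big(1+\frac{\iota\,\omega'Z_k}{\nu}\Big). \tag{15}$$

This is real, since $b_{-\omega}$ is the conjugate of $b_\omega$. The identity $E\zeta^H=e^{\nu(\zeta-1)}$ gives $E\hat F=F(A)$. With $\Gamma=EZZ'$, it also gives

$$E\hat F^2=\sum_{\omega,\tilde\omega}b_\omega b_{\tilde\omega}\,e^{\iota(\omega+\tilde\omega)'A}\,e^{-\omega'\Gamma\tilde\omega/\nu}
=\sum_{r=0}^\infty\frac1{r!\,\nu^r}\sum_{k,l}\Gamma_{k_1l_1}\cdots\Gamma_{k_rl_r}\,\partial_kF(A)\,\partial_lF(A).$$

Here $k$ and $l$ range over $\{1,\dots,d\}^r$, and $\partial_k$ is the corresponding derivative of order $r$. The term $r=0$ is $F(A)^2$. If $\gamma$ bounds the sum of the absolute entries of $\Gamma$ on $\mathcal P$, it follows that

$$\operatorname{Var}\hat F\le C\sigma^{-2}\exp(\gamma\sigma^2/\nu). \tag{16}$$

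Take $\sigma$ to be the integer part of $\sqrt{\nu\log n/(4\gamma)}$. Then

$$|E\hat F-x_i(A)|\le C(n\log n)^{-1/2},\qquad E(\hat F-x_i(A))^2\le Cn^{-3/4}. \tag{17}$$

Let $\hat x_i$ be the point of $[x_-/2,2x_+]$ nearest to $\hat F$ if $H\le n$, and let $\hat x_i=x_-$ otherwise. This uses only $Z_1,\dots,Z_n$. The projection does not increase the error, and it moves $\hat F$ by at most $2(\hat F-x_i(A))^2/x_-$. Also $\Pr(H>n)\le2/n$. Thus (17) holds for $\hat x_i$ as well. Since $g$ has bounded second derivatives on $X$, (13) follows with $\epsilon=C(n\log n)^{-1/2}$.

**Choosing among the estimators.** The type need not be known. Each estimator above comes with an accuracy $\epsilon$, which we may take to be at least $1/n$, and a region of matrices on which that accuracy holds. For the first estimator the region may be taken to be all of $\mathbb R^d$.

Divide $\Omega$ into finitely many cells of diameter at most $n^{-1/4}$. For each cell, consider the estimators whose region contains the $n^{-1/4}$-neighborhood of the cell. Select in advance one whose $\epsilon$ is at most twice the infimum over these.

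Now take four independent blocks of $n$ vectors $Z$. Form the coordinatewise median of the first three block means, project it on $\Omega$, and find its cell. Apply the estimator selected for that cell to the fourth block. Call the result $\hat x$ and its stated accuracy $\hat\epsilon$.

By Chebyshev's inequality, a given coordinate of a block mean errs by more than $n^{-1/4}/\sqrt d$ with probability at most $Cn^{-1/2}$. The median errs by this much only if two blocks do. Hence, except with probability $C/n$, the neighborhood of the chosen cell contains $A$ and lies within $3n^{-1/4}$ of $A$. Conditioning on the first three blocks shows that, at every $P\in\mathcal P$,

$$\hat x\text{ is }C\bar\epsilon\text{-accurate},\qquad\text{where }\ \bar\epsilon=E\hat\epsilon\ \text{ and }\ 1/n\le\hat\epsilon\le Cn^{-1/2}. \tag{18}$$

Finally, let $A$ lie in the ball about $A_0$ of half the radius of the region attached to $A_0$. For large $n$, the estimator attached to $A_0$ is among those considered, except with probability $C/n$. Therefore

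$$\bar\epsilon\le C(A_0)\,\rho_n(A_0)/n. \tag{19}$$

## 5. THE TWO-WAVE DESIGN

The pilot observations must be used in the final estimates, since discarding them would waste a fixed fraction of the cost. To do this without bias, the survey is run as two replicates on independent observations, and each replicate sets the sample sizes of the other. Let $K\ge1$ be a constant to be chosen, and let $n=\lfloor T/(32x_+)\rfloor$.

1. In each replicate, draw a pilot of $8n$ units from every stratum, and compute $\hat x$ and $\hat\epsilon$ as in Section 4.

2. In each replicate, enlarge the sample from stratum $i$ to
$$n_i=\Big\lceil\frac{T(1+K\hat\epsilon)}{2\hat x_i}\Big\rceil, \tag{20}$$
where $\hat x$ and $\hat\epsilon$ are taken from the *other* replicate. Notice that $n_i\ge8n$.

3. In each replicate, compute the usual stratified estimate $\sum_iW_{ij}\bar y_{ij}$. Let $\hat y_j$ be the average of the two.

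To verify Theorem 1, fix $j$, and let $e^{(1)}$ and $e^{(2)}$ be the errors of the two stratified estimates. Put $\xi_i=T/(2n_i)$; the vector $\xi$ has the same distribution in both replicates. The sample sizes of a replicate are independent of its own observations. Hence, for $h=1,2$,

$$Ee^{(h)}=0,\qquad E(e^{(h)})^2=(2v_j^2/T)\,E\,a_j'\xi.$$

In particular $\hat y_j$ is unbiased.

The two errors are correlated through the pilots. Let $D_i^{(h)}$ be the sum of $y_{ij}-\mu_{ij}$ over the pilot of replicate $h$ in stratum $i$. Given the first wave, the second-wave errors are independent and have mean zero. Moreover $D^{(1)}$ and $n^{(2)}$ depend only on the first pilot and its random numbers, while $D^{(2)}$ and $n^{(1)}$ depend only on the second. Thus

$$Ee^{(1)}e^{(2)}=\sum_{i,k}W_{ij}W_{kj}\,E\big[D_i^{(1)}/n_k^{(2)}\big]\,E\big[D_k^{(2)}/n_i^{(1)}\big].$$

Each $D_i^{(h)}$ has mean zero and variance at most $CT$. By the Cauchy-Schwarz inequality, each expectation on the right is at most $C(E|\xi-\xi^0|^2/T)^{1/2}$ in absolute value, for any constant vector $\xi^0$. Consequently

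$$\frac{T}{v_j^2}\operatorname{Var}\hat y_j\le E\,a_j'\xi+C\,E|\xi-\xi^0|^2. \tag{21}$$

Let $T$ be so large that $K^2\hat\epsilon\le1$ always, which is possible by (18). Then (20) gives

$$\xi_i\le\hat x_i-Kx_-\hat\epsilon/4,\qquad|\xi-\hat x|^2\le C(K\hat\epsilon+1/T)^2\le C\hat\epsilon.$$

Take $\xi^0=x(A)$ in (21) and use (18). Since the column sums of $A$ are bounded below on $\Omega$,

$$\frac{T}{v_j^2}\operatorname{Var}\hat y_j\le1+C\bar\epsilon-K\bar\epsilon/C,$$

where $C$ does not depend on $K$. Choosing $K\ge C^2$ gives (1) at every $P\in\mathcal P$.

The expected cost is

$$2E\sum_ic_in_i\le T\,E\big[(1+K\hat\epsilon)g(\hat x)\big]+2\sum_ic_i\le TG(A)+CT\bar\epsilon.$$

Together with (19), this proves part (b). For the bounded range of $T$ not yet covered, use a fixed allocation which is feasible when all variances equal $M$. Its cost is bounded, and the proof of Theorem 1 is complete.

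**A fixed budget.** Suppose instead that the cost may never exceed $T$, and that $\max_j\operatorname{Var}\hat y_j/v_j^2$ is to be made small. With known variances, the best value is $G(A)/T$. Replace (20) by $n_i=\lfloor T/(2\hat x_ig(\hat x))\rfloor$, and take $n$ to be a sufficiently small fixed fraction of $T$ that $n_i\ge8n$ for large $T$.

The budget is then respected, the estimates are unbiased, and $\xi=g(\hat x)\hat x+O(1/T)$. By (18),

$$E\big[g(\hat x)\,a_j'\hat x\big]=Eg(\hat x)\,E\,a_j'\hat x+\operatorname{Cov}\big(g(\hat x),a_j'\hat x\big)\le G(A)+C\bar\epsilon.$$

Taking $\xi^0=G(A)x(A)$ in (21) shows that, for large $T$ and all $P\in\mathcal P$ with $A$ near $A_0$,

$$\max_j\frac{\operatorname{Var}\hat y_j}{v_j^2}\le\frac{G(A)}T+\frac{C\rho_T(A_0)}{T^2}. \tag{22}$$

## 6. LOWER BOUNDS ON SURVEY COST

To prove Theorem 2, shrink $U$ to an open ball whose closure consists of positive matrices. Consider a design satisfying (1) whose excess cost is at most $R<\infty$ at all the populations of the theorem. Regard the observations of each stratum as an infinite sequence drawn in advance and revealed in order.

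Give the means $\mu_{ij}$ independent normal priors with mean zero and variance $\tau^2$, where $\tau^2$ is $T$ times the supremum of the stratum variances on $U$. Write $E_A$ for expectation over both the prior and the data.

Sampling and stopping depend only on what has been observed. The posterior distributions of the $\mu_{ij}$ are therefore independent normals, with variances

$$(N_i/S_{ij}^2+\tau^{-2})^{-1}\ge S_{ij}^2/(N_i+1/T).$$

Put $\xi_i=T/(N_i+1/T)$. The average mean squared error of any estimate is at least the expected posterior variance, so (1) implies $E_A\,a_j'\xi\le1$ for all $j$. Taking expectations in (7) gives, for every $A\in U$,

$$0\le E_AQ(\xi,x(A))\le E_Ag(\xi)-G(A)\le\delta,\qquad\text{where }\ \delta=\frac RT+\frac{\sum_ic_i}{T^2}. \tag{23}$$

It is enough to show that $\delta\ge\rho_T(A_0)/(CT)$ for large $T$.

**Types 1 and 3.** Let $A,\tilde A\in U$ satisfy $|A-\tilde A|\le\eta T^{-1/2}$, and put $\Delta=|x(A)-x(\tilde A)|$. By (9), $\Delta\to0$ as $T\to\infty$. On the event $|\xi-x(A)|<\Delta/2$ we thus have $N_i\le CT$. This event is therefore determined by the random numbers and the first $\lceil CT\rceil$ observations of each stratum.

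Given the means, the Kullback-Leibler divergence between the laws of those observations under $A$ and $\tilde A$ is at most $CT|A-\tilde A|^2\le C\eta^2$. For a small fixed $\eta$, Pinsker's inequality shows that the two probabilities of the event differ by at most $1/2$.

Under one of the two matrices, then, $\xi$ is at distance at least $\Delta/2$ from that matrix's optimum with probability at least $1/4$. At such a distance $Q\ge\Delta^2/C$, because $\xi_i\le x_i+|\xi_i-x_i|$ and $u^2/(x_i+u)$ increases in $u\ge0$. By (23),

$$\delta\ge\Delta^2/C. \tag{24}$$

At type 1, compare $A_0$ with $(1+s)A_0$, whose optimum is $x(A_0)/(1+s)$. Taking $s$ to be a small multiple of $T^{-1/2}$ gives $\delta\ge1/(CT)$.

At type 3, choose the matrix in (10) inside $U$, and compare the two matrices in (12). Taking $t$ to be a small multiple of $T^{-1/4}$ gives $\delta\ge1/(C\sqrt T)$.

**Type 2.** Choose the matrix $A$ in (10) inside $U$, and let $A(s)$ be the path in (11). Put $L=2\sup_UG$ and

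$$\psi(s)=E_{A(s)}\min\{g(\xi),L\}.$$

By (7), $\max\{g(\xi)-L,0\}\le Q(\xi,x(A(s)))$. Hence (23) yields, for small real $s$,

$$|\psi(s)-G(A(s))|\le\delta. \tag{25}$$

We show that $\psi$ is too smooth to follow the kink in (11) closely.

The truncated cost $\min\{g(\xi),L\}$ is determined by the random numbers and the first $m=\lceil LT/\min_ic_i\rceil$ observations of each stratum. Passing from $A$ to $A(s)$ divides the variances of variable $k$ by $1+s$. Let $\zeta_1,\dots,\zeta_{mI}$ be the errors of that variable, standardized under $A$. Then

$$\psi(s)=E_A\Big[\min\{g(\xi),L\}\prod_{l=1}^{mI}(1+s)^{1/2}e^{-s\zeta_l^2/2}\Big].$$

The right side is analytic in the complex disc $|s|<1/2$, where

$$|\psi(s)|\le L\Big(\frac{|1+s|}{1+\operatorname{Re}s}\Big)^{mI/2}\le L(1+4|s|^2)^{mI/4}\le Le^{mI|s|^2}. \tag{26}$$

Let $w=\sqrt{(\log T)/T}$. On $|s|\le2w$ the bound in (26) is at most $LT^C$. By Cauchy's estimates, the Taylor polynomial of $\psi$ of degree $r$ has error at most $LT^C2^{-r}$ on $[-w,w]$. This is at most $1/T$ for some $r$ with $1\le r\le C\log T$.

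Combining this with (11) and (25), the function $b_2|s|$ lies within $\delta+1/T+Cw^2$ of a polynomial of degree $r$ on $[-w,w]$. By a theorem of Bernstein (1914), every polynomial of degree at most $r$ differs from $|s|$ by at least $1/(Cr)$ somewhere on $[-1,1]$, with $C$ an absolute constant. After rescaling,

$$\delta+\frac1T+\frac{C\log T}T\ge\frac{w}{Cr}\ge\frac1{C\sqrt{T\log T}}.$$

For large $T$ this is the required bound, and Theorem 2 is proved.

## 7. EXAMPLES

In Bethel's survey of educational institutions, the binding constraints are those for floorspace and building age. Their columns are not proportional, so the matrix is of type 1. For populations in $\mathcal P$ near this one, the expected excess cost stays bounded as all four precision requirements are tightened in proportion.

This is the usual situation when the weights are positive. At types 2 and 3, either some set of at most $I$ columns is dependent, or $I+1$ of the hyperplanes $a_j'x=1$ have a common point. Such matrices form a set of Lebesgue measure zero.

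Table 1 shows that all three types occur with two strata and unit costs. In every row $x(A)=(1,1)'$. In the third row the two equal columns are dependent, but they do not form a supporting set.

**Table 1.** Order of the Excess Cost for Two Strata.

| Columns of $A$ | Type | Order |
|---|---|---|
| $(3/4,1/4),\ (1/4,3/4)$ | 1 | $1$ |
| $(3/4,1/4),\ (1/4,3/4),\ (2/3,1/3)$ | 2 | $\sqrt{T/\log T}$ |
| $(3/4,1/4),\ (1/4,3/4),\ (3/4,1/4)$ | 2 | $\sqrt{T/\log T}$ |
| $(1/2,1/2),\ (1/2,1/2)$ | 3 | $\sqrt T$ |

Direct substitution into Bethel's formula does not attain the middle order. Take independent normal variables and a matrix $A\in\Omega$ satisfying (10), and let $\hat A$ be the projection of $\bar Z$ on $\Omega^+$. Apply (8) with each of $\lambda$ and $\lambda+\beta$, keep the larger bound, and use (9). This gives

$$EG(\hat A)-G(A)\ge\tfrac12E\Big|\sum_j\beta_j(\hat a_j-a_j)'x(A)\Big|-O(n^{-3/4}).$$

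By the central limit theorem, the right side is at least $n^{-1/2}/C$ for large $n$. With a pilot of size $O(T)$, substitution therefore adds at least a constant times $\sqrt T$ to the cost.

Finally, the problem of separate means mentioned in Section 1 has the identity as its weight matrix, with $c_i=v_j=1$. Every $A$ is then diagonal and of type 1. By (22) and the compactness of $\Omega$, at most $T$ observations give

$$\max_j\operatorname{Var}\hat y_j\le\frac1T\sum_jS_{jj}^2+\frac C{T^2}$$

throughout $\mathcal P$, for large $T$. If no bound $M$ is known, let $M$ increase with $T$ so slowly that this inequality applies with $C\le\log T$. The remainder is then at most $T^{-2}\log T$, for all large $T$, at any fixed population with positive variances and finite fourth moments.

## 8. DISCUSSION

Under the moment bounds (2), the cost in Bethel's formula can be approached without knowing the stratum variances, while keeping the estimates unbiased and every variance constraint satisfied. For positive weights, the order of the remaining cost reflects the behavior of the optimum. It is bounded where the shadow prices are unique and Lipschitz. It is $\sqrt{T/\log T}$ where the shadow prices can jump but the allocation is Lipschitz. It is $\sqrt T$ where a change of size $t^2$ in the variances can move the allocation by $t$.

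The guarantees concern the unconditional variance and the expected cost. They do not bound the variance conditional on the realized sample sizes. This is why (22) is compatible with the lower bound of Aznag, Cummings and Elmachtoub (2023), whose criterion takes the maximum inside the expectation.

The constants have not been optimized. They depend on $I$, $J$ and $M$, and the local constants grow as a matrix approaches one of higher type. The estimator (15) establishes the attainable order and is not proposed as an efficient computation for large $IJ$. For zero weights and for a fixed budget, only the upper bounds have been proved. Sampling without replacement with non-negligible sampling fractions has not been treated.

## REFERENCES

ANTOS, A., GROVER, V., and SZEPESVÁRI, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411, 2712-2728.

AZNAG, A., CUMMINGS, R., and ELMACHTOUB, A.N. (2023). An active learning framework for multi-group mean estimation. *Advances in Neural Information Processing Systems*, 36.

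BERNSTEIN, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1-57.

BESKOS, A., PAPASPILIOPOULOS, O., ROBERTS, G.O., and FEARNHEAD, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68, 333-382.

BETHEL, J. (1989). Sample allocation in multivariate surveys. *Survey Methodology*, 15, 47-57.

BONNANS, J.F., and SHAPIRO, A. (2000). *Perturbation Analysis of Optimization Problems*. New York: Springer.

CAI, T.T., and LOW, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012-1041.

CARPENTIER, A., LAZARIC, A., GHAVAMZADEH, M., MUNOS, R., and AUER, P. (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *Algorithmic Learning Theory*, 189-203.

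CARPENTIER, A., MUNOS, R., and ANTOS, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. *Journal of Machine Learning Research*, 16, 2231-2271.

CHROMY, J.R. (1987). Design optimization with multiple objectives. *Proceedings of the Survey Research Section, American Statistical Association*, 194-199.

DEVORE, R.A., and LORENTZ, G.G. (1993). *Constructive Approximation*. Berlin: Springer.

DÍAZ-GARCÍA, J.A., and RAMOS-QUIROGA, R. (2011). Optimum allocation in multivariate stratified random sampling: stochastic matrix optimisation. arXiv:1105.3224.

ÉTORÉ, P., and JOURDAIN, B. (2010). Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 12, 335-360.

HAGER, W.W. (1979). Lipschitz continuity for constrained processes. *SIAM Journal on Control and Optimization*, 17, 321-338.

HALL, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. *Annals of Statistics*, 9, 1229-1238.

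HIRANO, K., and PORTER, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 1769-1790.

KOKAN, A.R., and KHAN, S. (1967). Optimum allocation in multivariate surveys: an analytical solution. *Journal of the Royal Statistical Society B*, 29, 115-125.

LEPSKI, O., NEMIROVSKI, A., and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221-253.

MUKHOPADHYAY, N., and DUGGAN, W.T. (1997). Can a two-stage procedure enjoy second-order properties? *Sankhyā A*, 59, 435-448.

NEYMAN, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 558-625.

RALPH, D., and DEMPE, S. (1995). Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming*, 70, 159-172.

ROBINSON, S.M. (1982). Generalized equations and their solutions, part II: applications to nonlinear programming. *Mathematical Programming Study*, 19, 200-221.

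SCHICK, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14, 1139-1151.

SIMONS, G. (1968). On the cost of not knowing the variance when making a fixed-width confidence interval for the mean. *Annals of Mathematical Statistics*, 39, 1946-1952.

STEIN, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 243-258.

SUKHATME, P.V. (1935). Contribution to the theory of the representative method. *Supplement to the Journal of the Royal Statistical Society*, 2, 253-268.

WAGNER, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals. *Journal of Computational Physics*, 71, 21-33.
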